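\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}

\title{A Pigeonhole Proof That the LSTM Is Not Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the central theorem in the RNN hierarchy of
\citet{merrill2020}: the saturated LSTM is not rationally recurrent. The
original proof combines a network with hand-tuned thresholds and the
characterization of weighted automata by Hankel rank. Ours uses one LSTM cell
whose parameters are all $0$ or $1$, and the pigeonhole argument that shows
$a^nb^n$ is not regular. It relies on no theorem about weighted automata, and
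covers the memory cell and the hidden state at once. The same cell also
recognizes a language that a saturated QRNN cannot recognize with any decoder.
\end{abstract}

\section{Introduction}

Many recurrent architectures gain speed by keeping the previous state out of
their gates, and it is natural to ask what they give up in exchange.
\citet{peng2018} made this question precise by calling a recurrence
\textbf{rational} if weighted finite automata (WFAs) can compute its state.
They showed that the quasi-recurrent network (QRNN; \citealp{bradbury2017}) is
rational, and conjectured that the LSTM \citep{hochreiter1997} is not.

Meanwhile, \citet{weiss2018} showed that LSTM cells can act as counters, and
\citet{merrill2019} studied such behavior in \textbf{saturated} networks, whose
parameters are scaled to infinity. \citet{merrill2020} joined these lines of
work in a hierarchy of architectures. Its main separation, their Theorem~2,
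states that the saturated LSTM is not rational.

They prove it by showing that a counter clipped at zero has triangular Hankel
blocks of unbounded rank, and then applying one direction of the theorem of
\citet{carlyle1971} and \citet{fliess1974}. They implement the counter with an
input gate that balances the state, the token and a bias, using weights $10$,
$-2$ and $1$, and check its update in three cases. This is the only earlier
proof we know. The survey of \citet{merrill2021} reports the same argument, and
\citet{merrill2026} again use Hankel rank for a related separation.

\paragraph{State expressiveness}
We simplify both halves of the proof. On the automaton side, we replace Hankel
matrices, their rank and the cited theorem by one congruence. On the network
side, we clip the counter with the \emph{forget} gate. This gate only needs the
sign of the memory, so there is no threshold to tune and no case distinction on
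the token.

The idea of running a clipped counter on strings $a^mb^n$ is due to
\citet{merrill2020}. Our other ingredients are also familiar. An integer WFA
becomes finite-state modulo an integer \citep[Chapter~3]{berstel2011}, and the
pigeonhole step is the classical one for finite automata \citep{rabin1959}. Our
use of the forget gate parallels the observation that $x\,\sigma(Nx)$ tends to
$\max(x,0)$ \citep{ramachandran2017}. What we contribute is their combination.
Everything we use is proved below.

\paragraph{Language expressiveness}
\citet{merrill2020} also show that no decoder closes the gap between the
saturated QRNN and LSTM, for which they build a second LSTM with four cells. We
obtain this separation from the single cell we already have.

\paragraph{Roadmap}
Section~\ref{sec:blocks} fixes the definitions. Section~\ref{sec:beyond}
contains the entire proof of the main theorem. Sections~\ref{sec:rational}
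and~\ref{sec:languages} draw the consequences for QRNNs.

\section{Building Blocks}\label{sec:blocks}

We use the models of \citet{merrill2020}. All of our counterexamples are over
the alphabet $\Sigma=\{a,b\}$.

\subsection{WFAs}

A WFA has a row vector $\lambda$ of initial weights, a square matrix $T_s$ of
transition weights for each token $s\in\Sigma$, and a column vector $\rho$ of
final weights, all with entries in $\mathbb{Q}$. It computes the function
\[
  x_1\cdots x_t\;\mapsto\;\lambda\,T_{x_1}\cdots T_{x_t}\,\rho .
\]
Multiplying out this product gives the usual sum of path scores. An
architecture is \emph{rationally recurrent} (RR) if, for every choice of
parameters, each coordinate of its state is computed by a WFA as a function of
the input string.

\subsection{Saturated Networks}

If a network with parameters $\theta$ computes $M_\theta(x)$, its saturation
computes $\lim_{N\to\infty}M_{N\theta}(x)$, where the limit is taken for each
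fixed string $x$. We mark saturated architectures with the prefix ``s-''.

\subsection{RNNs}

Both of the following networks start from $\bv c_0=\bv h_0=\bv 0$. We write
$\sigma$ for the logistic sigmoid and $e(s)$ for the embedding of a token $s$.

\paragraph{LSTMs}
The memory $\bv c_t$ and the hidden state $\bv h_t$ are given by
\[
  \bv c_t=\bv f_t\odot\bv c_{t-1}+\bv i_t\odot\tilde{\bv c}_t,
  \qquad
  \bv h_t=\bv o_t\odot\tanh(\bv c_t).
\]
Each of the gates $\bv f_t,\bv i_t,\bv o_t$ is $\sigma$ applied to an affine
function of $e(x_t)$ and $\bv h_{t-1}$, and $\tilde{\bv c}_t$ is $\tanh$
applied to another such function.

\paragraph{QRNNs}
A QRNN with window length $w\geq1$ computes
\[
  \bv c_t=\bv f_t\odot\bv c_{t-1}+\bv i_t\odot\bv z_t,
  \qquad
  \bv h_t=\bv o_t\odot\bv c_t,
\]
where $\bv f_t,\bv i_t,\bv o_t,\bv z_t$ depend only on the current
\emph{window}: the last $w$ tokens, or the whole prefix if it is shorter. As in
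\citet{merrill2020}, the gates of an s-QRNN have entries in $\{0,1\}$, and
$\bv z_t$ has entries $\pm1$.

\section{State Expressiveness}

\subsection{Counting Beyond RR}\label{sec:beyond}

Our witness is a counter that forgets its value whenever that value is
negative.

\begin{definition}[Forgetful counting]
Let $e(a)=1$ and $e(b)=-1$. Define $g:\Sigma^*\to\mathbb{Z}$ by
\[
  g(\epsilon)=0,\qquad g(xs)=\max\big(g(x),0\big)+e(s)
  \quad\text{for } x\in\Sigma^*,\ s\in\Sigma .
\]
\end{definition}

On input $a^mb^n$ the counter climbs to $m$ and then descends, staying at $-1$
if it gets there. Thus
\begin{equation}\label{eq:values}
  g(a^nb^n)=0,\qquad g(a^mb^n)=-1\quad\text{for } m<n .
\end{equation}

\begin{lemma}\label{lem:pigeon}
Let $\gamma\neq0$. No WFA computes a function $F$ with $F(a^nb^n)=0$ and
$F(a^mb^n)=\gamma$ for all $0\leq m<n$.
\end{lemma}

\begin{proof}
Suppose one does. Then $\gamma\in\mathbb{Q}$, and after dividing the final
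weights by $\gamma$ we may assume $\gamma=1$. Multiply all weights by a common
denominator $d\geq1$. This gives integer vectors $\lambda,\rho$ and integer
matrices $A,B$ with $\lambda A^mB^n\rho=d^{\,m+n+2}F(a^mb^n)$ for all $m,n$.

There are only finitely many matrices of this size modulo $d+1$, so
$A^m\equiv A^n$ for some $m<n$. Hence
\[
  0=\lambda A^nB^n\rho\;\equiv\;\lambda A^mB^n\rho
   =d^{\,m+n+2}\;\equiv\;\pm1\pmod{d+1},
\]
which is impossible.
\end{proof}

\begin{theorem}\label{thm:main}
The s-LSTM is not RR. In fact, there is a one-cell s-LSTM for which neither the
memory nor the hidden state is computed by a WFA.
\end{theorem}

\begin{proof}
Take the LSTM whose gates, after scaling the parameters by $N$, are
\[
  f_t=\sigma(Nh_{t-1}),\qquad i_t=o_t=\sigma(N),\qquad
  \tilde c_t=\tanh\big(Ne(x_t)\big).
\]
As $N\to\infty$, we have $i_t\tilde c_t\to e(x_t)$ and $o_t\to1$. Suppose
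$c_{t-1}\to c$, so that $h_{t-1}\to\tanh c$. Then $f_t$ tends to $1$ if $c>0$,
tends to $0$ if $c<0$, and is bounded in any case. Therefore
$f_tc_{t-1}\to\max(c,0)$, and
\[
  c_t\to\max(c,0)+e(x_t).
\]
By induction on $t$, the saturated memory is $g$ and the saturated hidden state
is $\tanh g$. By \eqref{eq:values}, Lemma~\ref{lem:pigeon} applies to both,
with $\gamma=-1$ and $\gamma=-\tanh1$ respectively.
\end{proof}

The theorem is insensitive to the details of saturation, and it still holds if
WFAs may have real weights. Appendix~\ref{sec:conventions} checks these
variants.

\subsection{Rational Counting}\label{sec:rational}

Theorem~\ref{thm:main} separates the s-LSTM from every RR architecture. For
completeness, we recall why the s-QRNN is one of them. The statement and
construction come from \citet{peng2018} and \citet{merrill2020}.

\begin{theorem}
The s-QRNN is RR.
\end{theorem}

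\begin{proof}
Fix a coordinate, and regard $f,i,o,z$ as functions of the window. Create
states $(q,0)$ and $(q,1)$ for each window $q\in\Sigma^{\leq w}$. If a token
changes the window from $q$ to $q'$, give it the weighted transitions
\[
  (q,0)\xrightarrow{\;1\;}(q',0),\qquad
  (q,0)\xrightarrow{\;i(q')z(q')\;}(q',1),\qquad
  (q,1)\xrightarrow{\;f(q')\;}(q',1).
\]
Put initial weight $1$ on $(\epsilon,0)$ and final weight $o(q)$ on each
$(q,1)$ with $q\neq\epsilon$. All other weights are $0$. If $q_t$ is the window
at time $t$, then by induction $\lambda T_{x_1}\cdots T_{x_t}$ has entry $1$ at
$(q_t,0)$, entry $c_t$ at $(q_t,1)$, and $0$ elsewhere. So the WFA computes
$h_t$.
\end{proof}

\section{Language Expressiveness}\label{sec:languages}

A \emph{decoder} is any function from the last hidden state to an accept/reject
decision. Consider
\[
  L_+=\{x\in\Sigma^*\mid g(x)>0\}.
\]
The recursion defining $g$ is Kadane's recursion for the largest sum of a
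nonempty suffix \citep{bentley1984}. So $L_+$ consists of the strings in which
some suffix has more $a$s than $b$s. To show that it is beyond the s-QRNN, we
condense the ``suffix attack'' of \citet{merrill2020} into an identity.

\begin{lemma}\label{lem:swap}
Suppose the strings $p$, $pu$ and $pv$ end in the same $w$ tokens. Then, for
every string $y$, an s-QRNN with window length $w$ reaches the same hidden
state on $p\,uv\,uv\,y$ and on $p\,vu\,uv\,y$.
\end{lemma}

\begin{proof}
Every copy of $u$ or $v$ is entered and left with the same window. Each of the
two blocks therefore acts on a given memory coordinate by a fixed map, which is
a translation or a constant because the forget gates are $0$ or $1$. If both
maps are translations, they commute. Otherwise the second $uv$ acts as a
constant and erases any difference. In both cases, the two runs begin reading
$y$ with equal memories and equal windows.
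\end{proof}

\begin{theorem}
A one-cell s-LSTM with a linear threshold decoder recognizes $L_+$. No
single-layer s-QRNN recognizes $L_+$, whatever its decoder.
\end{theorem}

\begin{proof}
For the first claim, use the network of Theorem~\ref{thm:main} and accept iff
$h_t>0$. For the second, apply Lemma~\ref{lem:swap} with $p=b^w$, $u=b$,
$v=a^{w+2}b^w$ and $y=bb$. Starting from $g(p)=-1$, the blocks $u,v,u,v,y$ take
$g$ through the values $-1,2,1,3,1$, whereas $v,u,u,v,y$ take it through
$2,1,0,2,0$. Only the first string is in $L_+$, yet the decoder receives the
same state for both.
\end{proof}

The lemma also recovers the lower bound of \citet{merrill2020} for their
language $\{a^nb^nx\mid n>0,\ x\in\Sigma^*\}$. Take $p=a^w$, $u=b^wa^w$, $v=a$
and $y=\epsilon$. The first string begins with $a^wb^w$ and is in the language,
while the second begins with $a^{w+1}b^wa$ and is not.

\section{Conclusion}

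One recurrent weight, from the hidden state to the forget gate, makes an LSTM
non-rational. With it, a single cell distinguishes $a^nb^n$ from every $a^mb^n$
with $m<n$ by a fixed amount. A WFA doing the same would still make this
distinction modulo a suitable integer, where it has only finitely many
configurations. The same cell separates the s-LSTM from the s-QRNN both as an
encoder and as a language recognizer.

\begin{thebibliography}{99}

\bibitem[Bentley(1984)]{bentley1984}
Jon Bentley. 1984. Programming pearls: Algorithm design techniques.
\emph{Communications of the ACM}, 27(9).

\bibitem[Berstel and Reutenauer(2011)]{berstel2011}
Jean Berstel and Christophe Reutenauer. 2011. \emph{Noncommutative Rational
Series with Applications}. Cambridge University Press.

\bibitem[Bradbury et~al.(2017)]{bradbury2017}
James Bradbury, Stephen Merity, Caiming Xiong, and Richard Socher. 2017.
Quasi-recurrent neural networks. In \emph{Proceedings of ICLR}.

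\bibitem[Carlyle and Paz(1971)]{carlyle1971}
Jack W. Carlyle and Azaria Paz. 1971. Realizations by stochastic finite
automata. \emph{Journal of Computer and System Sciences}, 5(1):26--40.

\bibitem[Fliess(1974)]{fliess1974}
Michel Fliess. 1974. Matrices de Hankel. \emph{Journal de Math\'ematiques Pures
et Appliqu\'ees}, 53:197--222.

\bibitem[Hochreiter and Schmidhuber(1997)]{hochreiter1997}
Sepp Hochreiter and J\"urgen Schmidhuber. 1997. Long short-term memory.
\emph{Neural Computation}, 9(8):1735--1780.

\bibitem[Merrill(2019)]{merrill2019}
William Merrill. 2019. Sequential neural networks as automata.
arXiv:1906.01615.

\bibitem[Merrill(2021)]{merrill2021}
William Merrill. 2021. Formal language theory meets modern NLP.
arXiv:2102.10094.

\bibitem[Merrill et~al.(2026)]{merrill2026}
William Merrill, Hongjian Jiang, Yanhong Li, Anthony Lin, and Ashish Sabharwal.
2026. Why are linear RNNs more parallelizable? arXiv:2603.03612.

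\bibitem[Merrill et~al.(2020)]{merrill2020}
William Merrill, Gail Weiss, Yoav Goldberg, Roy Schwartz, Noah A. Smith, and
Eran Yahav. 2020. A formal hierarchy of RNN architectures. In \emph{Proceedings
of ACL}. arXiv:2004.08500.

\bibitem[Peng et~al.(2018)]{peng2018}
Hao Peng, Roy Schwartz, Sam Thomson, and Noah A. Smith. 2018. Rational
recurrences. In \emph{Proceedings of EMNLP}. arXiv:1808.09357.

\bibitem[Rabin and Scott(1959)]{rabin1959}
Michael O. Rabin and Dana Scott. 1959. Finite automata and their decision
problems. \emph{IBM Journal of Research and Development}, 3(2):114--125.

\bibitem[Ramachandran et~al.(2017)]{ramachandran2017}
Prajit Ramachandran, Barret Zoph, and Quoc V. Le. 2017. Searching for
activation functions. arXiv:1710.05941.

\bibitem[Weiss et~al.(2018)]{weiss2018}
Gail Weiss, Yoav Goldberg, and Eran Yahav. 2018. On the practical computational
power of finite precision RNNs for language recognition. In \emph{Proceedings
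of ACL}. arXiv:1805.04908.

\end{thebibliography}

\appendix
\section{Other Conventions}\label{sec:conventions}

The proof of Theorem~\ref{thm:main} does not use this appendix.

\paragraph{Binary gates}
When the limiting memory is $0$, our forget gate need not tend to $0$ or $1$.
If every gate is required to do so, use $f_t=\sigma(Nh_{t-1}+N/2)$ instead.
Since $\tanh1>1/2$, this gate tends to $1$ when the limiting memory is an
integer $c\geq0$, and to $0$ when $c\leq-1$. The saturated memory is still $g$.

\paragraph{Output activation}
The proof applies unchanged if the $\tanh$ in the definition of $h_t$ is
replaced by the identity. It also applies if saturation is defined by
substituting step functions throughout, with $h_t=\operatorname{sgn}(c_t)$ and
$\operatorname{sgn}(0)=0$. In both cases $\gamma=-1$.

\paragraph{Real weights}
Lemma~\ref{lem:pigeon} remains true for WFAs over $\mathbb{R}$ if we replace
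the repeated power by a linear dependence, an argument closer to the original
one. The powers of $T_a$ lie in a finite-dimensional space, so
$T_a^n=\sum_{m<n}\alpha_mT_a^m$ for some $n\geq1$ and reals $\alpha_m$. Thus
$F(a^ny)=\sum_{m<n}\alpha_mF(a^my)$ for every string $y$. For $y=b^n$ and
$y=b^{n+1}$ the right-hand sides agree, but the left-hand sides are $0$
and~$\gamma$.

\end{document}
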